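# Phase Diagrams of Discriminant Analysis with Imbalanced Data: Peaks and Honeycombs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of Fisher's linear discriminant peaks when the sample size reaches the dimension. Cheng, Chen, Liu, Zhao and Liao showed that this peak shapes the response of the classifier to class imbalance. Their two classes share one covariance matrix, so the location of the peak depends only on the total sample size. We allow arbitrary Gaussian class covariances and an arbitrary ridge parameter, and ask which subsets of the plane of class sizes can be the set of peaks. We prove that every region between peaks is a convex polygon with at most six sides, and that every peak lies on a curve of peaks that no choice of class ratios can go around. We then classify all finite phase diagrams: they are the networks dual to Knutson–Tao honeycombs. We also show that regularization can create a peak, which is impossible with a common covariance.

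## 1 Introduction

Under label shift, the class proportions of the training data differ from those of the test data. The class sizes $n_0$ and $n_1$ are then two separate parameters, and collecting or discarding data moves the learner around a plane. In high dimensions, some places in this plane are dangerous. Linear Discriminant Analysis (LDA) in dimension $p$ degrades to random guessing when $n_0+n_1\approx p$, however well separated the classes are [2].

Cheng et al. [1] studied how this peak interacts with imbalance. They found several behaviors of the error as a function of $n_1/n_0$. These persist under weak ridge regularization and disappear under strong regularization. In their model the set of peaks is a single segment.

Label shift does not require the classes to share a covariance, and without that assumption the samples of the two classes are not interchangeable. This raises a question: **what can the set of peaks look like in the plane of class sizes?** One might expect curved ridges, or isolated peaks that a different class ratio would avoid.

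**Our contributions.** Let $x=(x_0,x_1)$ be the limit of $(n_0,n_1)/p$. We assume no bounds on the two covariances and do not require them to commute.

- Every connected region free of peaks is a convex polygon. Along each of its sides, one of $x_0$, $x_1$, $x_0+x_1$ is constant. Every peak lies on a curve of peaks that separates small samples from large ones (Theorem 4).
- A finite polygonal diagram occurs **if and only if** its walls have these three directions, its corners satisfy $x_0+x_1\le1$, and its walls can carry positive tensions in mechanical equilibrium (Theorem 5). This is our main result.
- At fixed class sizes, LDA can be accurate under both weak and strong regularization, while an intermediate ridge drives the minority error to $1/2$ (Corollary 6).

**Related work.** The error of LDA with a common covariance is analyzed in [1–4]. In regression, several peaks can be produced by the choice of features [5, 6] or by a variance profile [7].

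The closest works concern heterogeneous data. Huang, Ye, Laha and Austern [8] derive the peaks of regression with a vanishing ridge from the zero pattern of a degenerate Gaussian design. Moisescu-Pareja and Dohmatob [9] show that groups on different scales produce an extra peak, near the sample size of the more variable group. These results start from a design and find its peaks. We determine which two-dimensional configurations of peaks are possible over all designs. To our knowledge, neither the equilibrium constraint nor its sufficiency has appeared before.

Our fixed point equations are those of Benaych-Georges and Couillet [10]. We need them without spectral bounds, in the spirit of [11], and prove the required version in Appendix B. Honeycombs were introduced by Knutson and Tao [12] and describe the eigenvalues of sums of Hermitian matrices. Their connection to determinants of positive definite pencils is due to Speyer [13]. Our construction uses Brändén's quantitative form of his theorem [14] and the solution of the Lax conjecture [15, 16]. We also borrow a supermodularity argument from discrete convex analysis [17], and Maxwell's correspondence between stresses and polyhedral surfaces [18].

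Section 2 defines peaks, Section 3 states the main results, and Section 4 treats regularization. Section 5 proves the geometric theorems, and Section 6 discusses their scope. The remaining proofs are in the appendices.

**Notation:** We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$, and $\Phi$ is the standard normal CDF. Let $\mathcal Q=(0,\infty)^2$, $T=\{x\ge0:x_0+x_1\le1\}$, $e_0=(1,0)$ and $e_1=(0,1)$. A segment is *vertical*, *horizontal* or *diagonal* if $x_0$, $x_1$ or $x_0+x_1$, respectively, is constant on it. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

## 2 Binary Classification using Regularized LDA

**Assumption 1.** In training and testing, class $\ell\in\{0,1\}$ has law $\mathcal N(\mu_\ell,\Sigma_\ell)$ on $\mathbb R^p$. The training samples are independent, with $n_\ell$ from class $\ell$. The matrices $\Sigma_0,\Sigma_1\succ0$ and the ridge parameter $\lambda>0$ depend on $p$ arbitrarily. We let $p\to\infty$ with $(n_0,n_1)/p\to x\in\mathcal Q$.

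We call the sequence $(\Sigma_0,\Sigma_1,\lambda)$ a *model*. Let $\hat\mu_\ell$ be the sample means and $\hat\Sigma$ the pooled sample covariance, with divisor $n_0+n_1-2$. Put $\delta=\mu_0-\mu_1$ and $\hat\delta=\hat\mu_0-\hat\mu_1$. The regularized classifier of [1] assigns a point $z$ to class $0$ when $\hat\beta^\top(z-\hat\alpha)>\hat b$, where
$$
\hat\beta=(\hat\Sigma+\lambda I)^{-1}\hat\delta,\qquad \hat\alpha=\frac{\hat\mu_0+\hat\mu_1}2,\qquad \hat b=\ln\frac{n_1}{n_0}.
$$
Under test priors $\pi_0,\pi_1$, its error is $\pi_0\mathcal R_0+\pi_1\mathcal R_1$, with
$$
\mathcal R_\ell=\Phi\left((-1)^\ell\,\frac{\hat b-\hat\beta^\top(\mu_\ell-\hat\alpha)}{\|\hat\beta\|_{\Sigma_\ell}}\right).\tag{1}
$$

At the peak in [1], LDA keeps a vanishing fraction of the signal-to-noise ratio (SNR), whatever the means. We take this as the definition of a peak. The SNR relative to class $\ell$ is $\Delta_\ell^2=\delta^\top\Sigma_\ell^{-1}\delta$, the maximum of Fisher's ratio $(\beta^\top\delta)^2/\|\beta\|^2_{\Sigma_\ell}$. For the most favorable means, LDA keeps the fraction
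$$
\mathrm{Eff}_\ell=\sup_{\delta\ne0}\ \mathbb E\,\frac{(\hat\beta^\top\delta)^2}{\|\hat\beta\|_{\Sigma_\ell}^2\,\Delta_\ell^2}\in[0,1].
$$

A point $x$ is a *peak* if $\min_\ell\mathrm{Eff}_\ell\to0$, and *regular* if $\liminf\min_\ell\mathrm{Eff}_\ell>0$. In each case this is required for all class sizes with $(n_0,n_1)/p\to x$. A model has *peak set* $W$ if the points of $W$ are peaks and all other points of $\mathcal Q$ are regular. The components of $\mathcal Q\setminus W$ are its *phases*.

## 3 Phase Diagrams of LDA under Label Shift

### 3.1 Error Analysis

Peaks are governed by the potential
$$
F(u)=\frac1p\log\det\big(\lambda I+e^{u_0}\Sigma_0+e^{u_1}\Sigma_1\big)+e^{u_0}+e^{u_1},\qquad u\in\mathbb R^2 .
$$
By Lemma 7 below, $\nabla F$ is a diffeomorphism onto $\mathcal Q$. Write $u(x)$ for its inverse, and set
$$
g_\ell(x)=\big(\partial u_\ell/\partial x_\ell\big)^{-1}.
$$
All these objects depend on $p$. Call a model *convergent* if $g_0,g_1$ converge locally uniformly to limits $\bar g_0,\bar g_1$. In that case let $W_\ell=\{x\in\mathcal Q:\bar g_\ell(x)=0\}$.

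**Theorem 2.** *Every model has a convergent subsequence. A convergent model has peak set $W=W_0\cup W_1$, and $\mathrm{Eff}_\ell\to0$ on $W_\ell$.*

When class $0$ is the more variable class, $W_0$ appears directly in the misclassification error at fixed SNR.

**Theorem 3.** *Under Assumption 1, suppose that $\Sigma_1\preceq C\Sigma_0$ and that $\Delta_0=\Delta$ is a constant.*

*(a) If $g_0(x)\to0$, then $\mathcal R_0\to1/2$ in probability, for all means and every $\Delta$.*

*(b) Suppose that $\liminf g_0(x)>0$ and $\liminf\overline{\operatorname{tr}}\big(\Sigma_0(\Sigma_0+\lambda I)^{-1}\big)>0$. Let $\Sigma_0^{-1/2}\delta$ have a uniformly random direction. There is $c>0$ such that, for every $\Delta\ge1/c$, both errors are at most $\Phi(-c\Delta)$ with probability tending to one.*

The trace condition excludes a ridge so large that the threshold $\hat b$ alone decides the label. Theorems 2 and 3 are proved in Appendix B.

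### 3.2 Classification of the Phase Diagrams

**Theorem 4.** *The following hold for every convergent model.*

*(a) Every phase is an open convex polygon, possibly unbounded, whose sides are vertical, horizontal or diagonal.*

*(b) Away from corners and coordinate axes, vertical sides lie in $W_0\setminus W_1$, horizontal sides in $W_1\setminus W_0$, and diagonal sides in $W_0\cap W_1$. All corners lie in $T$.*

*(c) Every point of $W_0$ lies on a curve $x_0=\xi(x_1)$ whose part in $\mathcal Q$ is contained in $W_0$, where $\xi:(0,\infty)\to[0,1]$ is nonincreasing and $1$-Lipschitz. The same holds with the classes exchanged.*

The curve in (c) separates the origin from the region $x_0>1$. Any schedule of data collection that reaches that region must cross it. A vertical side is a peak that cannot be escaped by adding or discarding samples of class $1$.

A *web* is the complement in $\mathcal Q$ of finitely many disjoint open convex polygons $U_1,\dots,U_N\subset\mathcal Q$ whose closures cover $\mathcal Q$. By Theorem 4, any peak set with empty interior and finitely many phases is a web. Its *walls* are the intersections $\overline U_i\cap\overline U_j$ of positive length. Its *junctions* are the corners that lie in $\mathcal Q$.

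**Theorem 5.** *A web is the peak set of some model if and only if all of the following hold:*

1. *Every wall is vertical, horizontal or diagonal.*
2. *Every corner of every $U_i$, including those on the axes, lies in $T$.*
3. *The walls can be given tensions $\sigma_{ij}>0$ such that $\sum\sigma_{ij}\tau_{ij}=0$ at every junction. The sum is over the walls ending there, and $\tau_{ij}$ is the unit vector pointing from the junction along the wall.*

*The model can be chosen with $\lambda=1$ and all eigenvalues in $[1/\kappa_p,\kappa_p]$ for large $p$, for any prescribed $\kappa_p\to\infty$.*

Condition 3 says that the web could be built from taut strings. For example, one wall can never end on another in a T-junction. Inside $T$, such networks are the planar duals of honeycombs with real multiplicities, up to a linear change of coordinates. Phases correspond to vertices of the honeycomb, and tensions to its edge lengths.

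Two examples are verified in Appendix C.

- **Isotropic classes.** If $\Sigma_0=\Sigma_1=I$ and $\lambda=1/p$, the only wall is $x_0+x_1=1$. It meets the balanced line at $p/n_0=2$, the first transition knot of [1].
- **Slightly rotated classes.** Let $\Sigma_0$ consist of $p/2$ blocks $\operatorname{diag}(1,p^{-2})$. Obtain $\Sigma_1$ by rotating each block through the angle $\arcsin p^{-1/2}$, and let $\lambda=p^{-3}$. The classes have equal spectra and almost equal eigenvectors. Yet there are seven phases, cut out by the lines $x_0=\frac12$, $x_1=\frac12$, $x_0+x_1=\frac12$ and $x_0+x_1=1$.

## 4 Regularization Impact on the Phase Diagram

If $\Sigma_0=\Sigma_1$, the peak set is a union of diagonal segments, and it can only shrink as $\lambda$ increases (Appendix C). This agrees with the smoothing effect found in [1]. It fails already for proportional covariances.

**Corollary 6.** *Let $\Sigma_0=\operatorname{diag}(I_{p/4},\,p^{-2}I_{3p/4})$, $\Sigma_1=p^{-2}\Sigma_0$, $n_0=p/4$ and $n_1=p/2$. Let $\Sigma_0^{-1/2}\delta$ be uniform on the sphere of radius $\Delta$, a sufficiently large constant.*

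- *For $\lambda=p^{-5}$ and for $\lambda=1$, both errors are at most $\Phi(-c\Delta)$ with probability tending to one, where $c$ does not depend on $\Delta$.*
- *For $\lambda=p^{-1}$, the minority error $\mathcal R_0$ tends to $1/2$ in probability. This remains true for any other positive finite limit of $n_1/p$.*

The intermediate ridge hides the scatter of the majority class. The minority samples must then estimate a $p/4$-dimensional covariance alone, and they are at their own interpolation threshold. Corollary 6 is proved in Appendix C.

## 5 Proofs of Theorems 4 and 5

### 5.1 Lemmas

**Lemma 7 (The potential).** *The map $\nabla F:\mathbb R^2\to\mathcal Q$ is a diffeomorphism.*

*(a) There are positive functions $\omega,\omega_0,\omega_1$ such that*
$$
L:=\nabla^2F=\begin{pmatrix}\omega_0+\omega&-\omega\\-\omega&\omega_1+\omega\end{pmatrix}.
$$
*With $r=\omega/(\omega+\omega_1)\in(0,1)$,*
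$$
\nabla u_0=(1,r)/g_0,\qquad \nabla(u_0-u_1)=(\omega_1,-\omega_0)/\det L,
$$
*and symmetrically for $u_1$. For $s\in\mathbb R$ and $x_1>0$, the equation $u_0(x)=s$ has a unique solution $x_0=X(s,x_1)$. It satisfies $\partial_sX=g_0$, $\partial_{x_1}X=-r$ and $|\partial_s^2X|\le4g_0$.*

*(b) Each $g_\ell$ is $8$-Lipschitz in $x$. Moreover, $e^{u_\ell}\le g_\ell\le x_\ell\le1+e^{u_\ell}$ and $g_0+g_1\ge x_0+x_1-1$.*

*(c) At fixed $x$, $|\partial\log g_\ell/\partial\log\lambda|\le6$.*

**Lemma 8 (Peaks are jumps).** *Consider a convergent model. If $x\notin W_\ell$, the oscillation of $u_\ell$ on some neighborhood of $x$ stays bounded as $p\to\infty$. If $x\in W_\ell$, then $u_\ell(x+\epsilon e_\ell)-u_\ell(x)\to\infty$ for every $\epsilon>0$.*

In particular, $u$ has bounded oscillation on every compact subset of a phase.

**Lemma 9 (Piecewise linear limits).** *Let $t\to\infty$ with $t=o(p)$, and let $\Theta$ be convex and piecewise affine on $\mathbb R^2$. Suppose that, for some numbers $k_p$ and uniformly on $|u|\le p$,*
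$$
\frac1p\log\det(\lambda I+e^{u_0}\Sigma_0+e^{u_1}\Sigma_1)=t\,\Theta(u/t)+k_p+O(1).\tag{2}
$$
*For $w\in(-\infty,0]^2$, let $K(w)=\partial\Theta(w)+\operatorname{cone}\{e_\ell:w_\ell=0\}$, where $\partial\Theta$ is the subdifferential. Then $u(x)=tw+O(1)$ locally uniformly in the interior of $K(w)\cap\mathcal Q$. If the polygons of a web satisfy $U_i\subset K(w^i)$ for distinct vectors $w^i$, that web is the peak set.*

**Lemma 10 (Lattice realization, after [13, 14]).** *Cut $T$ into $d^2$ triangles by the lines on which $x_0$, $x_1$ or $x_0+x_1$ belongs to $d^{-1}\mathbb Z$. Let $h$ be convex on $T$ and affine on each triangle, and let $\Theta(w)=\max_{y\in T}(y\cdot w-h(y))$. For every $t>0$ there are real positive definite $d\times d$ matrices $B_0,B_1$ such that, for all $u$,*
$$
\left|\frac1d\log\det(I+e^{u_0}B_0+e^{u_1}B_1)-t\,\Theta(u/t)-t\,h(0)\right|\le C_d .
$$
*Their eigenvalues have logarithms of size $O(1+t)$.*

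These lemmas are proved in Appendix A.

### 5.2 Proof of Theorem 4

Fix a phase $U$ and a point $x^*\in U$, and put $v=u(x^*)$.

**Part (a).** List six vectors in cyclic order:
$$
\mathcal E=\{(1,0),\,(1,1),\,(0,1),\,(-1,0),\,(-1,-1),\,(0,-1)\}.
$$
Since $U$ is open, it is contained in the convex polygon
$$
U'=\Big\{x\in\mathcal Q:\ e\cdot x<\sup_{y\in U}e\cdot y\ \text{ for all }e\in\mathcal E\Big\}.
$$
It suffices to show that $U'$ does not meet $W$.

For $y\in U$, the vector $u(y)-v$ is bounded. The tangent plane inequalities for $F$ at $u(y)$ and at $v$ give, for all $z$,
$$
F(v+z)-F(v)\ge y\cdot z+(x^*-y)\cdot(u(y)-v)\ge y\cdot z-C_y .\tag{3}
$$
Take $x\in U'$. Choose points $y_e\in U$ and $\epsilon>0$ such that $e\cdot(y_e-x')\ge\epsilon$ for all $e\in\mathcal E$ and all $x'$ near $x$. Let $\Psi(z)=F(v+z)-F(v)-x'\cdot z$. By (3), $\Psi(se)\ge\epsilon s-C$ for $s\ge0$.

For consecutive $e,e'\in\mathcal E$, the number $e^\top Le'$ is one of $\omega_0,\omega_1,\omega$, so it is positive. Integrating this mixed derivative and using $\Psi(0)=0$ gives
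$$
\Psi(se+s'e')\ge\Psi(se)+\Psi(s'e')\ge\epsilon(s+s')-2C\qquad(s,s'\ge0).
$$
The six cones spanned by consecutive vectors cover the plane. The minimizer of $\Psi$ is $u(x')-v$, and $\Psi\le0$ there. Hence this minimizer is bounded, uniformly for $x'$ near $x$. Lemma 8 gives $x\notin W$.

**Part (b).** Let $z\in\mathcal Q$ be a relative interior point of a side of $U$, with unit tangent $\tau$ and inner normal $\nu$. For each of the three possible directions, Lemma 7(a) shows that $\nabla(\tau\cdot u)$ makes an angle of at most $45^\circ$ with $\tau$. So $\tau\cdot u$ is nondecreasing in every direction within $45^\circ$ of $\tau$.

For small $\epsilon$, the points $z^\pm=z\pm\epsilon\tau+\epsilon^2\nu$ lie in $U$. For all $z'$ near $z$, we have $\tau\cdot u(z^-)\le\tau\cdot u(z')\le\tau\cdot u(z^+)$. Therefore
$$
\tau\cdot u=\tau\cdot v+O(1)\quad\text{on a full neighborhood of }z.\tag{4}
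$$
Since $z\in W$, at least one of $u_0,u_1$ has diverging oscillation near $z$. By (4), this is $u_0$ alone on a vertical side, $u_1$ alone on a horizontal side, and both on a diagonal side. Lemma 8 gives the first claim.

By Lemma 7(b), $\bar g_\ell$ extends continuously to $\overline{\mathcal Q}$ and vanishes where $x_\ell=0$. So $\bar g_0$ vanishes on every closed vertical or diagonal side, and $\bar g_1$ on every closed horizontal or diagonal side, including sides on the axes. Both therefore vanish at a corner, where $x_0+x_1-1\le\bar g_0+\bar g_1=0$.

**Part (c).** Let $x\in W_0$. By Lemma 8, there are $\epsilon_p\to0$ such that the interval $I_p=[u_0(x),u_0(x+\epsilon_pe_0)]$ has diverging length. For $s\in I_p$ and all $y>0$, Lemma 7(b) gives $0<X(s,y)\le1+e^s\le C$. Since $\partial_sX=g_0$,
$$
\int_{I_p}\int_0^\infty g_0\big(X(s,y),y\big)\,e^{-y}\,dy\,ds\le C .
$$
Choose $s_p\in I_p$ at which the inner integral tends to zero. The functions $X(s_p,\cdot)$ are nonincreasing and $1$-Lipschitz, so a subsequence converges to a function $\xi$ with $\xi(x_1)=x_0$. By Fatou's lemma and continuity, $\bar g_0(\xi(y),y)=0$ wherever $\xi(y)>0$. Finally, $\bar g_0\ge x_0-1$ on $\mathcal Q$ forces $\xi\le1$. ∎

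### 5.3 Proof of Theorem 5

We first recall Maxwell's reformulation of condition 3. Let $\nu_{ij}$ be the unit normal of a wall, pointing from $U_i$ into $U_j$. Rotated by $90^\circ$, equilibrium says that the jumps $\sigma_{ij}\nu_{ij}$ sum to zero around each junction. Since $\mathcal Q$ is simply connected, condition 3 is equivalent to the existence of vectors $w^1,\dots,w^N$ with
$$
w^j-w^i=\sigma_{ij}\nu_{ij},\qquad\sigma_{ij}>0,\qquad\text{for every wall.}\tag{5}
$$
These jumps are normal to the walls, so the $w^i$ are the gradients of a continuous function $h$ that is affine on each $U_i$. Its slope increases strictly across each wall. Hence $h$ is convex and the $w^i$ are distinct.

**Necessity.** Pass to a convergent subsequence, which has the same peak set. Conditions 1 and 2 follow from Theorem 4. Fix points $x^i\in U_i$ and put $v^i=u(x^i)$. By (4), every wall satisfies
$$
\tau_{ij}\cdot(v^j-v^i)=O(1).\tag{6}
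$$

Take a small square centered at an interior point of this wall, with two sides parallel to it. These sides are compact subsets of $U_i$ and $U_j$. Since $L^{-1}\succ0$, the function $\nu_{ij}\cdot u$ increases in the direction $\nu_{ij}$. Its oscillation on the square is therefore at most $\nu_{ij}\cdot(v^j-v^i)+O(1)$. The oscillation of $u$ diverges by Lemma 8, while that of $\tau_{ij}\cdot u$ is bounded by (4). Consequently
$$
\nu_{ij}\cdot(v^j-v^i)\to+\infty.\tag{7}
$$

By (6), the tuple $(v^1,\dots,v^N)$ stays within bounded distance of the fixed linear subspace defined by the equations $\tau_{ij}\cdot(w^j-w^i)=0$. By (7), its projection onto that subspace satisfies (5) for large $p$.

**Sufficiency.** Let $h$ be as above. Add a linear function so that $\max_iw^i_\ell=0$ for $\ell=0,1$, and define $\Theta(w)=\max_{y\in T}(y\cdot w-h(y))$.

*Step 1: $U_i\subset K(w^i)$.* The polygon $\overline U_i$ is the convex hull of its corners plus its recession cone. Each corner lies in $T$ by condition 2, and maximizes $y\cdot w^i-h(y)$. So it belongs to $\partial\Theta(w^i)$.

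By condition 1, the recession cone is generated by a subset of $\{e_0,e_1\}$. Suppose it contains $e_\ell$. Then $h$ has slope $w^i_\ell$ along an infinite ray in that direction. Since $h$ is the maximum of its affine pieces, this slope equals $\max_jw^j_\ell=0$. This proves the inclusion.

*Step 2: reduction to rational vertices.* The function $h|_T$ subdivides $T$ into polygons. Let $V$ be the vertex set. All edges, including those on $\partial T$, have one of the three directions. By Legendre duality, $\Theta$ has gradient $y$ on a two-dimensional polygon $P_y$, for each $y\in V$. Two such polygons share a segment exactly when $[y,y']$ is an edge, and that segment is perpendicular to $y-y'$.

Consider the maps $f:V\to\mathbb R^2$ that fix the three corners of $T$ and make $f(y)-f(y')$ a multiple of $y-y'$ for every edge. They form an affine space that contains the identity and is defined by rational equations. The identity is therefore a finite convex combination $\sum_k\theta_kf_k$ of rational points of this space, which can be taken arbitrarily close to it. When they are close enough, all the multiples are positive. Also $f_k(V)\subset T$, because boundary vertices stay on their sides of $T$.

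The vector field equal to $f_k(y)$ on $P_y$ has positive normal jumps. It is thus the gradient of a convex function $\Theta_k$, and $\Theta=\sum_k\theta_k\Theta_k$ up to a constant. The convex conjugate $h_k$ of $\Theta_k$ has domain $T$, vertices $f_k(y)$ and edges $[f_k(y),f_k(y')]$. So $h_k$ satisfies the hypothesis of Lemma 10, with $d$ a common denominator of all these vertices.

*Step 3: the covariances.* Let $\lambda=1$, and let $t\to\infty$ with $t=o(\min(p,\log\kappa_p))$. Apply Lemma 10 to each $h_k$. Form block diagonal matrices $\Sigma_0,\Sigma_1$ from $\lfloor\theta_kp/d\rfloor$ copies of the $k$-th pair $B_0,B_1$. Fill the remaining $O(1)$ coordinates with the identity.

The log-determinant of a block is $O(1)$-Lipschitz in $u$. Rounding therefore changes the left side of (2) by a constant plus $O(|u|/p)$. Thus (2) holds, and Lemma 9 with Step 1 completes the proof. ∎

## 6 Conclusion and Discussion

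For two Gaussian classes, the finite phase diagrams of regularized LDA are exactly the webs in equilibrium that have three wall directions and all corners in $n_0+n_1\le p$. The segment $n_0+n_1=p$ is the simplest nonempty one.

Three limits of these results should be noted. First, we treat every $\lambda>0$, however small, but not the pseudo-inverse rule of [1] when $n_0+n_1<p$. That rule is not the limit $\lambda\to0$. Second, peaks are defined through the retained SNR, and Theorem 3 converts them into error statements only for a class whose covariance dominates the other up to a constant. Third, we have not classified peak sets with nonempty interior or infinitely many phases, although Theorem 4 applies to them.

With three or more classes, a similar potential is available, but the realization argument is special to the plane. Brändén [14] shows that the natural higher-dimensional extension of Speyer's theorem is false. We therefore expect constraints beyond equilibrium in that setting.

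## Appendix A. Proofs of the Lemmas in Section 5.1

**Proof of Lemma 7.** Put $u_2=\log\lambda$, $\Sigma_2=I$, $M=\sum_{j=0}^2e^{u_j}\Sigma_j$ and $A_j=e^{u_j}M^{-1/2}\Sigma_jM^{-1/2}$. Then $A_0+A_1+A_2=I$ and
$$
x_\ell=\partial_\ell F=\overline{\operatorname{tr}}A_\ell+e^{u_\ell}.
$$
Differentiating again gives the stated Hessian, with
$$
\omega=\overline{\operatorname{tr}}(A_0A_1),\qquad\omega_\ell=\overline{\operatorname{tr}}(A_\ell A_2)+e^{u_\ell}.
$$
It is positive definite. For $x\in\mathcal Q$, the function $F(u)-x\cdot u\ge\log\lambda+\sum_\ell(e^{u_\ell}-x_\ell u_\ell)$ is coercive. So $\nabla F$ is a diffeomorphism onto $\mathcal Q$.

Inverting $L$ gives the gradient formulas and
$$
g_0=\omega_0+\frac{\omega\,\omega_1}{\omega+\omega_1}.
$$
Since $\partial_1F(s,\cdot)$ increases from $0$ to $\infty$, the function $X$ is well defined. Its first derivatives follow from $g_0\,du_0=dx_0+r\,dx_1$. The inequalities in (b) follow from $\omega_\ell\le g_\ell\le\omega_\ell+\omega\le x_\ell$ and $\overline{\operatorname{tr}}(A_0+A_1)\le1$.

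For distinct $j,k\in\{0,1,2\}$,
$$
\partial_{u_j}\overline{\operatorname{tr}}(A_jA_k)=\overline{\operatorname{tr}}(A_jA_k)-2\,\overline{\operatorname{tr}}(A_j^2A_k).
$$
Since $0\preceq A_j^2\preceq A_j$, the derivatives of $\log\overline{\operatorname{tr}}(A_jA_k)$ in $u_j$ and $u_k$ lie in $[-1,1]$. Its derivative in the third variable lies in $[-2,2]$, because a common shift of $u_0,u_1,u_2$ changes no $A_j$. So all partial derivatives of $\log\omega$ and $\log\omega_\ell$ are bounded by $2$. The function $g_\ell$ is increasing and homogeneous of degree one in $(\omega,\omega_0,\omega_1)$. Hence
$$
|\partial_{u_j}\log g_\ell|\le2,\qquad|\partial_{u_j}r|\le4r(1-r)\le1 .\tag{8}
$$

Now use the coordinates $(s,x_1)$. At fixed $x_1$ we have $du=(1,r)\,ds$. So (8) gives $|\partial_sg_0|\le4g_0$, and equality of the mixed derivatives of $X$ gives $|\partial_{x_1}g_0|=|\partial_sr|\le2$. Therefore $|dg_0|\le4|dx_0|+6|dx_1|$, which proves the Lipschitz bound. The case of $g_1$ is symmetric.

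For (c), at fixed $x$ the vector $L\,\partial u/\partial u_2$ has entries $\overline{\operatorname{tr}}(A_\ell A_2)\in[0,\omega_\ell]$. The matrix $L^{-1}$ has positive entries and maps $(\omega_0,\omega_1)$ to $(1,1)$. Thus $\partial u_\ell/\partial u_2\in[0,1]$, and (8) gives the claim. ∎

**Proof of Lemma 8.** The first claim follows from $|\nabla u_\ell|\le\sqrt2/g_\ell$. For the second, Lemma 7(b) gives
$$
u_\ell(x+\epsilon e_\ell)-u_\ell(x)\ge\int_0^\epsilon\frac{ds}{g_\ell(x)+8s}\to\infty .\qquad∎
$$

**Proof of Lemma 9.** Write $x'\in K(w)$ as $y+b$, where $y\in\partial\Theta(w)$, $b\ge0$, and $b_\ell=0$ unless $w_\ell=0$. We use (2) and the inequality $e^{z_\ell}\ge b_\ell z_\ell-C$. For large $p$ and $|z|\le p/2$,
$$
F(tw+z)-F(tw)\ge y\cdot z+\sum_\ell e^{tw_\ell+z_\ell}-C\ge x'\cdot z-C'.
$$
Apply this at the four corners of a small square in $K(w)\cap\mathcal Q$. For $x$ near its center, we obtain $F(tw+z)-F(tw)-x\cdot z\ge c|z|-C$. The left side is convex in $z$ and vanishes at $0$, so its minimizer $u(x)-tw$ is bounded.

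Under the last hypothesis, $u$ has bounded oscillation near each point of each $U_i$. Every point of the web lies in the closures of two polygons, so the oscillation diverges near it. By Lemma 8 and Theorem 2, every convergent subsequence has the web as its peak set. Hence so does the whole sequence. ∎

**Proof of Lemma 10.** Let $P=\sum_{i+j+k=d}b_{ijk}\,a_0^ia_1^ja_2^k$ have positive coefficients, and attach $b_{ijk}$ to the point $(i/d,j/d)$. For two small triangles with a common edge, the *rhombus quotient* is the product of the coefficients at the ends of that edge, divided by the product at the other two vertices. We use two published results.

- If every rhombus quotient is at least $2(d-1)$, then $P$ has no zero with all three variables in the open upper half-plane [14, Theorem 14(b)].
- Such a polynomial equals $\det(a_0B_0+a_1B_1+a_2B_2)$ for real symmetric positive definite $d\times d$ matrices ([15, 16]; see [14, Section 4]).

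Take
$$
b_{ijk}=(2d)^{-\binom i2-\binom j2-\binom k2}\,e^{-td\,h(i/d,\,j/d)}.
$$
The first factor has all rhombus quotients equal to $2d$. The second has quotients at least $1$, since $h$ is convex and is affine on the common edge. After a congruence, we obtain $P(a_0,a_1,1)/b_{00d}=\det(I+a_0B_0+a_1B_1)$.

The logarithm of this sum of positive terms is within a constant, depending only on $d$, of the logarithm of its largest term. The maximum defining $\Theta$ is attained at a lattice point, so the estimate follows. Finally, $\operatorname{tr}B_\ell$ and $\det B_\ell$ are ratios of coefficients of $P$, which bounds the eigenvalues above and below. ∎

## Appendix B. Proofs of Theorems 2 and 3

We write w.h.p. for "with probability tending to one". We use the following bound [19]: for $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.

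### B.1 One class with an arbitrary regularizer

Let $\Lambda,\Sigma\succ0$ be deterministic. Let $Y$ be an $m\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, where $y=m/p$ stays in a fixed compact subset of $(0,\infty)$. Put $G=(\Lambda+\Sigma^{1/2}Y^\top Y\Sigma^{1/2})^{-1}$. With $d_j$ the eigenvalues of $\Lambda^{-1}\Sigma$, define
$$
\phi_j(a)=\frac{ad_j}{1+ad_j},\qquad\psi(a)=a+\frac1p\sum_j\phi_j(a),\qquad\chi(a)=a\psi'(a).
$$
Differentiation gives $|\chi'|\le\psi'$, so
$$
|\chi(a)-\chi(a')|\le|\psi(a)-\psi(a')|.\tag{9}
$$
Now let $a$ solve $\psi(a)=y$. Write $\phi_j=\phi_j(a)$, $Q=(\Lambda+a\Sigma)^{-1}$ and
$$
g=\chi(a)=y-\frac1p\sum_j\phi_j^2\ \ge a .
$$

**Lemma 11.** *The following hold uniformly in $\Lambda$, $\Sigma$ and the deterministic $B,v,w$.*

*(a) If $0\preceq B\preceq\Lambda$, then $\overline{\operatorname{tr}}(BG)-\overline{\operatorname{tr}}(BQ)\to0$ in probability.*

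*(b) Let $g\ge\epsilon$. There is $C=C(\epsilon)$ such that w.h.p. $G\preceq CQ$ and $\operatorname{tr}(\Sigma G)\ge\operatorname{tr}(\Sigma Q)/C$. For large $p$, also $\mathbb P(v^\top Gv\ge v^\top Qv/C)\ge1/C$.*

*(c) For nonzero $v,w$,*
$$
\mathbb E\,\frac{(v^\top Gw)^2}{\|Gw\|_\Sigma^2\;v^\top\Sigma^{-1}v}\le\frac gy+o(1).
$$
*If $g\to0$, then $\overline{\operatorname{tr}}(\Sigma G)\to\infty$ in probability.*

**Proof.** All statements are invariant under linear changes of coordinates. Begin with $\Lambda=I$ and $\Sigma=\operatorname{diag}(d_j)$. Let $z_j$ be the columns of $Y$, let $H=\sum_jd_jz_jz_j^\top$, and let $R=(I+H)^{-1}$. Define $R_j$ in the same way without the $j$-th term, and put $q_j=z_j^\top R_jz_j$. The Sherman–Morrison formula gives
$$
1-G_{jj}=d_jz_j^\top Rz_j=\phi_j(q_j),\qquad\overline{\operatorname{tr}}R+\frac1p\sum_j\phi_j(q_j)=y .
$$
We have $0\preceq R_j\preceq I$, and $|\operatorname{tr}R_j^k-\operatorname{tr}R^k|\le1$ by interlacing. Concentration of Gaussian quadratic forms and a union bound give, w.h.p.,
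$$
\max_j\big|z_j^\top R_j^kz_j-\overline{\operatorname{tr}}R^k\big|\le p^{-1/3}\qquad(k=1,2).\tag{10}
$$
Each $\phi_j(\cdot)$ is increasing, so comparison with $\psi(a)=y$ yields
$$
|\overline{\operatorname{tr}}R-a|\le p^{-1/3},\qquad\max_j|q_j-a|\le2p^{-1/3}.\tag{11}
$$

To handle small $a$, we regularize. Replacing $\Lambda$ by $\kappa\Lambda$ with $\kappa\ge1$ increases $a$ continuously towards $y$ and decreases every $\phi_j$. For a small fixed $\eta>0$, choose $\kappa$ so that the new value is $a_\kappa=\max(a,\eta)$. The average of the $\phi_j$ drops by at most $\eta$, so the new value of $g$ satisfies $\eta\le g_\kappa\le g+2\eta$.

*Part (a).* If $\kappa=1$, then (11) gives $\max_j|G_{jj}-Q_{jj}|\to0$ in probability. Suppose $\kappa>1$. The number $1-G_{jj}$ is at least $d_jz_j^\top(\kappa I+H)^{-1}z_j$. By (11) for the regularized system, the latter is $\phi_j^\kappa+o_P(1)$, uniformly in $j$. Also $1-Q_{jj}=\phi_j\ge\phi_j^\kappa$.

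The $\phi_j^\kappa$ have average $y-\eta$, while $1-G_{jj}$ and $1-Q_{jj}$ have averages at most $y$. So in both cases
$$
\frac1p\sum_j|G_{jj}-Q_{jj}|\le2\eta+o_P(1).
$$
The law of $G$ is invariant under conjugation by diagonal sign matrices. Hence $\sum_{j\ne k}B_{jk}G_{jk}$ has second moment $2\sum_{j\ne k}B_{jk}^2\,\mathbb EG_{jk}^2\le2p$. Letting $\eta\to0$ proves (a).

*Part (b).* With $D=\operatorname{diag}(\phi_j)$,
$$
Q^{1/2}G^{-1}Q^{1/2}=I-D+a^{-1}D^{1/2}Y^\top YD^{1/2}.
$$
Since $\sum_j\phi_j^2\le m-\epsilon p$, there is $\theta=\theta(\epsilon)\in(0,\frac12)$ such that $J=\{j:\phi_j>1-\theta\}$ has at most $m-\epsilon p/2$ elements. W.h.p., $\|Y\|\le C$ and the columns indexed by $J$ have smallest singular value at least $c$. For every unit vector $f$, we then have
$$
f^\top(I-D)f\ge\theta|f_{J^c}|^2,\qquad|YD^{1/2}f|\ge c|f_J|-C|f_{J^c}| .
$$
One of the two right sides exceeds a positive constant. Since $a\le y$, this proves $G\preceq CQ$.

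Next we show that w.h.p. $q_j\le Ca$ for all $j$. If $a\ge\epsilon/4$, this follows from (11). Otherwise,
$$
\frac1p\sum_j(2\phi_j-\phi_j^2)=y+g-2a\ge y+\epsilon/2 .
$$
So $J'=\{k:\phi_k\ge\epsilon/8\}$ has at least $m+\epsilon p/4$ elements, each with $d_k\ge\epsilon/(8a)$. W.h.p., $\sum_{k\in J'\setminus\{j\}}z_kz_k^\top\succeq cI$ for every $j$. Then $R_j\preceq CaI$, which gives the claim.

Thus the event $\Omega=\{G\preceq CQ,\ G_{jj}\ge Q_{jj}/C\text{ for all }j\}$ holds w.h.p., and it implies the trace bound. The event is invariant under sign changes. So $\mathbb E[G\mathbf 1_\Omega]$ is diagonal, and it is at least $Q/(2C)$ for large $p$. Since $v^\top Gv\,\mathbf 1_\Omega\le Cv^\top Qv$, the last assertion follows after enlarging $C$.

*Part (c).* Now use coordinates with $\Sigma=I$. Let $G_\kappa$ be the regularized version of $G$, and let $t_1\ge t_2\ge\cdots$ be the singular values of $G_\kappa Y^\top$. With $H=Y\Lambda^{-1}Y^\top$,
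$$
G_\kappa Y^\top=GY^\top(I+H)(\kappa I+H)^{-1}.
$$
Hence the singular values of $GY^\top$ dominate the $t_i$. By (b), w.h.p. $G_\kappa Y^\top YG_\kappa\preceq G_\kappa\preceq C_\eta I$, so $t_i^2\le C_\eta$.

To compute $\sum_it_i^2$, diagonalize $\Lambda$ and, in this paragraph only, let all symbols refer to the regularized system. Put $\rho=\overline{\operatorname{tr}}R^2$. From $Rz_j=R_jz_j/(1+d_jq_j)$, (10) and (11),
$$
\frac1p\sum_it_i^2=\frac1p\sum_jd_j^2z_j^\top R^2z_j=\frac{\rho\,(y-g)}{a^2}+o_P(1),
$$
$$
\overline{\operatorname{tr}}R-\rho=\frac1p\sum_jd_jz_j^\top R^2z_j=\frac{\rho\,(g-a)}a+o_P(1).
$$
The second equation gives $\rho=a^2/g+o_P(1)$.

In the original notation, we have shown
$$
\frac1p\sum_it_i^2=\frac y{g_\kappa}-1+o_P(1).\tag{12}
$$
Since $\operatorname{tr}G\ge\operatorname{tr}G_\kappa\ge\sum_it_i^2$ and $\eta$ is arbitrary, the last assertion of (c) follows.

Rotate so that $v$ is a multiple of the first coordinate vector. Write $Y=(z,Y')$, $w=(w_1,w')$ and $Gw=(\beta_1,\beta')$. Let $\Lambda'$ be the lower right block of $\Lambda$, and $b$ the first column of $\Lambda$ below the diagonal. Put $G'=(\Lambda'+Y'^\top Y')^{-1}$. The last $p-1$ equations of $G^{-1}(Gw)=w$ read
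$$
\beta'=G'w'-\beta_1G'b-\beta_1G'Y'^\top z .
$$
Let $\Pi$ project onto the orthogonal complement of $G'w'$ and $G'b$, and put $V=\Pi G'Y'^\top$. Then $V$ is independent of $z$, and $|\beta'|\ge|\beta_1|\,|Vz|$. The ratio in (c) is therefore at most $1/(1+|Vz|^2)$.

The matrix $G-(0\oplus G')$ has rank one. So $V$, padded with a zero row, differs from $GY^\top$ by rank at most three, and its singular values satisfy $s_i\ge t_{i+3}$. Given $Y'$, we have $|Vz|^2=p^{-1}\sum_is_i^2\zeta_i^2$ with independent standard normal $\zeta_i$. Truncate $s_i^2$ at $C_\eta$, and apply Chebyshev's inequality and (12). This gives $1+|Vz|^2\ge y/(g+2\eta)-o_P(1)$. Letting $\eta\to0$ finishes the proof. ∎

### B.2 Proof of Theorem 2

Convergent subsequences exist by Lemma 7(b) and the Arzelà–Ascoli theorem.

In the rest of this appendix, set $x_\ell=(n_\ell-1)/p$ and $\lambda'=(x_0+x_1)\lambda$. Let $S_\ell$ be the centered scatter matrix of class $\ell$, divided by $p$. The matrices $S_0,S_1$ and the sample means are independent, and
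$$
\hat\beta=(x_0+x_1)\,G\hat\delta,\qquad G=(\lambda'I+S_0+S_1)^{-1}.
$$
We compute $F$, $u$, $X$ and $g_\ell$ at this $x$, with $\lambda'$ in place of $\lambda$. By Lemma 7(b,c), this does not affect whether $g_\ell$ tends to zero or stays bounded below. Put $a_\ell=e^{u_\ell}$.

**Reduction to one class.** Given $S_1$, the matrix $G$ has the form in Lemma 11, with $\Sigma=\Sigma_0$ and $\Lambda=\lambda'I+S_1$. Denote the associated random quantities by $\hat\psi,\hat\chi,\hat a,\hat g$. We have
$$
\hat\psi(e^s)=e^s+\overline{\operatorname{tr}}\big(e^s\Sigma_0(\lambda'I+e^s\Sigma_0+S_1)^{-1}\big).
$$
Apply Lemma 11(a) to $S_1$, with $\Lambda=\lambda'I+e^s\Sigma_0$ and $B=e^s\Sigma_0$. The corresponding $a$ solves $\partial_1F(s,\log a)=x_1$. So for every deterministic sequence $s$,
$$
\hat\psi(e^s)=X(s,x_1)+o_P(1).
$$
Both functions have uniformly bounded second derivatives on $|s-u_0|\le1$. Taking difference quotients gives $\hat\psi(a_0)=x_0+o_P(1)$ and $\hat\chi(a_0)=g_0+o_P(1)$.

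Since $\hat\psi(\hat a)=x_0$, inequality (9) shows that $\hat\chi=g_0+o_P(1)$ on the whole interval between $a_0$ and $\hat a$. As $\hat\chi$ is the derivative of $\hat\psi$ in $\log a$, we conclude that
$$
\hat g=g_0+o_P(1),\qquad\text{and}\qquad\hat a/a_0=1+o_P(1)\ \text{ if }\liminf g_0>0.\tag{13}
$$

**Peaks.** Condition on $S_1$ and the sample means, and apply Lemma 11(c) with $v=\delta$ and $w=\hat\delta$. By (13), $\mathrm{Eff}_0\le g_0/x_0+o(1)$. The bound for class $1$ is symmetric.

**Regular points.** Suppose that $g_0,g_1\ge\epsilon$, and put $M=\lambda'I+a_0\Sigma_0+a_1\Sigma_1$. By (13), Lemma 11(b) applied to $S_0$ compares $G$ with $(\lambda'I+a_0\Sigma_0+S_1)^{-1}$. Apply it again to $S_1$, with $\Lambda=\lambda'I+a_0\Sigma_0$. In this second application $a=a_1$, $Q=M^{-1}$ and $g=\omega_1+\omega\ge g_1$.

Together the two comparisons show that w.h.p. $G\preceq CM^{-1}$. They also show that, for each fixed $v$, $v^\top Gv\ge v^\top M^{-1}v/C$ with probability bounded below.

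Change coordinates so that $M=I$, and let $v$ be a unit top eigenvector of $\Sigma_\ell$. When both bounds hold,
$$
\frac{(v^\top Gv)^2}{\|Gv\|_{\Sigma_\ell}^2\;v^\top\Sigma_\ell^{-1}v}\ge\frac{(v^\top Gv)^2}{|Gv|^2}\ge C^{-4}.
$$
The left side is the limit of the ratio defining $\mathrm{Eff}_\ell$ when $\delta=sv$ and $s\to\infty$. Dominated convergence gives $\liminf\mathrm{Eff}_\ell>0$. ∎

### B.3 Proof of Theorem 3

Use coordinates with $\Sigma_0=I$. Since $\Sigma_1\preceq CI$, w.h.p. $|\hat\mu_\ell-\mu_\ell|\le C$ for both classes.

*(a)* Apply Lemma 11(c) and (13), conditionally, with $v=\mu_0-\hat\alpha$ and $w=\hat\delta$. They give $\hat\beta^\top(\mu_0-\hat\alpha)/|\hat\beta|\to0$ and $\overline{\operatorname{tr}}G\to\infty$ in probability. Given $G$, the vector $\hat\delta$ is Gaussian with covariance at least $I/n_0$. Hence
$$
\mathbb E\big[e^{-|G\hat\delta|^2/2}\,\big|\,G\big]\le\det(I+G^2/n_0)^{-1/2}\le\Big(1+\frac p{n_0}(\overline{\operatorname{tr}}G)^2\Big)^{-1/2}.
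$$
So $|\hat\beta|\to\infty$ in probability. Since $\hat b$ is bounded, (1) gives $\mathcal R_0\to1/2$.

*(b)* In the original coordinates, $M\preceq C(\Sigma_0+\lambda I)$ because $a_\ell\le x_\ell$. The trace assumption therefore gives $x_0/a_0-1=\overline{\operatorname{tr}}(\Sigma_0M^{-1})\ge c$. By (13) and Lemma 11(b), w.h.p.
$$
\|G\|\le C/\hat a,\qquad\overline{\operatorname{tr}}G\ge(x_0/\hat a-1)/C\ge c/\hat a .
$$
Thus $\overline{\operatorname{tr}}G\ge c\|G\|$ and $\|G\|\ge c$. Since $\delta$ has a uniform direction independent of $G$, w.h.p. $\delta^\top G\delta\ge c\Delta^2\|G\|$. For both classes it follows that
$$
(-1)^\ell\big(\hat\beta^\top(\mu_\ell-\hat\alpha)-\hat b\big)\ge\|G\|\,(c\Delta^2-C\Delta-C),\qquad\|\hat\beta\|_{\Sigma_\ell}\le C\|G\|(\Delta+1).
$$
The constants do not depend on $\Delta$. Substitution into (1) proves the claim. ∎

## Appendix C. Proofs for the Examples and Section 4

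In each example, the determinant is a product of sums of positive terms. Replacing each sum by its largest term gives (2) with $t=\log p$, and we apply Lemma 9.

**Isotropic classes.** Here $\Theta=\max(-1,w_0,w_1)$. The vectors $(-1,-1)$ and $(0,0)$ give the two sides of $x_0+x_1=1$.

**Slightly rotated classes.** Expanding the determinant of one block gives
$$
\Theta=\tfrac12\max(-6,\ w_0-3,\ w_1-3,\ 2w_0-2,\ 2w_1-2,\ w_0+w_1-1).
$$
The four bounded phases correspond to $w=(-3,-3)$, $(-2,-2)$, $(-1,-2)$ and $(-2,-1)$. The three unbounded phases correspond to $w=(0,-1)$, $(-1,0)$ and $(0,0)$.

**Common covariance.** Use the notation of Appendix B.1 with $\Lambda=\lambda I$ and $y=x_0+x_1$. The equation $\nabla F=x$ is solved by $e^{u_\ell}=ax_\ell/y$. Hence $1/g_\ell=1/g+1/x_\ell-1/y$, and $x$ is a peak exactly when $g\to0$. The number $g$ depends on $x$ only through $y$. It increases with $\lambda$, because every $\phi_j$ decreases.

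**Proof of Corollary 6.** For $\lambda=p^{-s}$,
$$
\Theta=\tfrac14\max(-s,\,w_0,\,w_1-2)+\tfrac34\max(-s,\,w_0-2,\,w_1-4).
$$
For $s=5$, the set $K((-3,-1))$ is the trapezoid $\frac14\le x_0+x_1\le1$ in $\overline{\mathcal Q}$. For $s=0$, the set $K((0,0))$ is all of $\overline{\mathcal Q}$. In both cases $x=(\frac14,\frac12)$ is an interior point, so Lemmas 8 and 9 give $\liminf g_0(x)>0$. The trace in Theorem 3(b) is at least $1/8$, and that theorem applies.

For $s=1$, the vectors $(-1,0)$ and $(0,0)$ give the phases $x_0<\frac14$ and $x_0>\frac14$. The coordinate $u_0$ jumps by $\log p+O(1)$ between them. So $g_0\to0$ on the whole ray $x_0=\frac14$, and Theorem 3(a) applies. ∎

## References

1. J. Cheng, M. Chen, H. Liu, T. Zhao, W. Liao. High dimensional binary classification under label shift: phase transition and regularization. arXiv:2212.00700.
2. Š. Raudys, R. Duin. Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix. *Pattern Recognition Letters*, 1998.
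3. E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.
4. C. Wang, B. Jiang. On the dimension effect of regularized linear discriminant analysis. *Electron. J. Stat.*, 2018.
5. L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. arXiv:2008.01036.
6. A. Bodin, N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757.
7. J. Bigot, I.-M. Dabo, C. Male. High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile. arXiv:2403.20200.
8. K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
9. M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.
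10. F. Benaych-Georges, R. Couillet. Spectral analysis of the Gram matrix of mixture models. arXiv:1510.03463.
11. C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
12. A. Knutson, T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.*, 1999.
13. D. Speyer. Horn's problem, Vinnikov curves, and the hive cone. *Duke Math. J.*, 2005.
14. P. Brändén. Discrete concavity and the half-plane property. *SIAM J. Discrete Math.*, 2010. Numbering as in arXiv:0904.0363.
15. J. W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 2007.
16. A. Lewis, P. Parrilo, M. Ramana. The Lax conjecture is true. *Proc. Amer. Math. Soc.*, 2005.
17. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
18. J. C. Maxwell. On reciprocal figures and diagrams of forces. *Philosophical Magazine*, 1864.
19. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
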